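\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\title{Deep SoftHebb: Hebbian Learning Without Feedback\\ Provably Infers Hierarchies of Any Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hebbian plasticity in soft winner-take-all (WTA) circuits needs neither labels nor feedback, but its theory has been confined to one layer. Here we prove that it works at any depth. The data come from a tree of hidden causes with unknown conditional distributions, distinguishable causes, and a fan-in above a bound that does not depend on the depth. In a stack of SoftHebb modules wired like the tree, every stable equilibrium of learning approximates the Bayesian posterior of every hidden cause. Trained on-line from random weights, each module attains this accuracy with high probability, and the whole stack needs $O(\log^2N)$ unlabelled examples for inputs of size $N$. With spike-triggered updates and a homeostatic threshold, the module width and the number of examples are polynomial in all the parameters, and the initial weights can be arbitrary. The mechanism is that soft competition among many neurons destabilizes any neuron that responds to two causes. As a consequence, Hebbian networks solve with a constant number of labels a task on which backpropagation of the expected classification error, in any architecture, needs $\exp(N^{\Omega(1)})$ work or $\exp(-N^{\Omega(1)})$ gradient precision. No polynomial-size threshold network of constant depth solves this task unless $\mathsf{TC}^0=\mathsf{NC}^1$.
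\end{abstract}

\section{Introduction}
A synapse deep in a network is usually told how to change by an error signal that comes from the output. Delivering that signal is costly in neuromorphic hardware and hard to reconcile with biology. An old alternative is that each layer organizes itself from its own input, and that a useful hierarchy results. This article proves that the alternative works for a broad class of hierarchical data.

\paragraph*{Hebbian WTA.}
Hebbian plasticity in a linear neuron extracts a principal component \citep{oja}, and in a spiking WTA circuit it approximates expectation-maximization (EM) \citep{nessler}. \citet{moraitis} introduced SoftHebb, a rule for ordinary softmax layers. They argued that, for symmetric clusters with little overlap, the normalized centroids are an equilibrium of the rule and the outputs are posterior probabilities. They did not show that learning finds this equilibrium, and they left open whether the rule can support deep learning. \citet{journe} then trained up to five SoftHebb layers without feedback and observed that accuracy improves with depth. To our knowledge there is no theorem that such a stack learns a hierarchy.

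\paragraph*{Provable learning of hierarchies.}
Known guarantees at large depth use supervision or an algorithm built for the generative model. \citet{malach} and \citet{ren} train layer by layer, using correlations between the label and low-level patches. In the Random Hierarchy Model \citep{cagnetta} this takes a number of examples exponential in the depth. \citet{daniely} uses labels for the intermediate levels. Purpose-built methods that exploit unlabelled data include those of \citet{mosselroch}, \citet{arora} and \citet{mossel16}. Closest to our aim, \citet{korchinski} recover the Random Hierarchy Model from a number of examples that is independent of depth up to logarithms. Their theorem concerns a batch algorithm that clusters estimated context distributions, and their results on neural networks with local training are empirical. Unlike ours, their result allows small fan-in.

\paragraph*{Why single-layer theory does not suffice.}
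Mixture likelihoods have bad local maxima \citep{jin}. Over-parameterized gradient EM avoids them for well-separated Gaussian data when it starts from data points \citep{zhou}. An upper layer, however, receives whatever code the lower layers happened to learn, and this code belongs to no prescribed parametric family. The layer must also pass on a code as good as the one it received, because any fixed loss per layer compounds. Finally, some modules of a large network will fail, and no feedback will repair them.

\paragraph*{Our contributions.}
We show that a wide SoftHebb stack has no spurious stable equilibrium at any depth (Theorem~\ref{thm:stable}), and that the unmodified on-line synaptic rule learns the hierarchy from random weights (Theorem~\ref{thm:plain}). Two local modifications give explicit polynomial bounds from arbitrary weights (Theorem~\ref{thm:homeo}). We then exhibit a task that these networks learn efficiently and that is hard both for label-correlation gradients and for shallow networks (Theorem~\ref{thm:sep}). The work is theoretical, and its limitations are collected in the Discussion.

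\section{Theoretical Results}
\paragraph*{Overview of the derivation.}
In a wide soft WTA, each neuron holds a small share of the activity. A neuron that responds to two causes then gains by turning towards one of them, so it cannot be at a stable point. This is the cluster-splitting instability of deterministic annealing \citep{rose}. Once the neurons are selective, different causes have nearly orthogonal codes. The next layer therefore faces the same problem as the first, with the same constants. We define the data and the network, and then state the results. All proofs are in the Methods.

\begin{defn}[\bfseries The input assumptions]\label{def:data}
Consider a complete $s$-ary tree of depth $L$, with $N=s^L$ leaves. Each node $v$ carries a cause $C_v$ with at most $q$ possible values. Causes are drawn from the root downwards: given $C_v=c$, the children $i$ of $v$ draw their causes independently from distributions $M_i(c,\cdot)$. Only the vector $X$ of leaf values is observed, and $X_v$ denotes its part below $v$. For some $0<p\le1/q$ and $0<\Delta\le1$, every internal node $v$ and all its values $c\neq c'$ satisfy
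\begin{equation}\label{eq:assume}
\Pr(C_v=c)\ge p,\qquad \frac1s\sum_{i\text{ child of }v}\mathrm{TV}\big(M_i(c,\cdot),M_i(c',\cdot)\big)\ge\Delta,
\end{equation}
where $\mathrm{TV}$ is total variation distance. Training examples are independent copies of $X$.
\end{defn}
The matrices $M_i$ are unknown. They may differ on every edge and may be singular. The exact number of values of each cause is also unknown.

\begin{defn}[\bfseries The network]\label{def:net}
A leaf outputs the one-hot code of its value in $\mathbb R^K$. Each internal node holds a module of $K$ neurons, with weights $w_k$ and thresholds $b_k$. From the outputs $z_1,\dots,z_s$ of its children, the module computes
\begin{equation}\label{eq:net}
x=\frac{(z_1,\dots,z_s)}{\sqrt s},\qquad u_k=w_k\cdot x,\qquad
y_k=\frac{e^{\beta(u_k-b_k)}}{\sum_le^{\beta(u_l-b_l)}},\qquad z=(\sqrt{y_1},\dots,\sqrt{y_K}),
\end{equation}
and outputs $z$. Layer $\ell$ consists of the modules at height $\ell$ above the leaves.
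\end{defn}
The output $z$ is a softmax at half the gain, rescaled to unit Euclidean length. Every input $x$ is therefore a unit vector. The SoftHebb rule of \citet{moraitis} is
\begin{equation}\label{eq:rule}
\boxed{w_k\leftarrow w_k+\eta\,y_k\,(x-u_kw_k).}
\end{equation}
Throughout, we fix an accuracy $\eps\in(0,1)$ and assume
\begin{equation}\label{eq:params}
\beta=\lceil c_0\,\eps^{-3}p^{-8}\Delta^{-5}\rceil,\qquad s\ge3200\beta^3,
\end{equation}
where $c_0$ is a sufficiently large absolute constant. Neither condition involves the depth.

\begin{defn}[\bfseries Resolving a cause]\label{def:resolve}
Fix the parameters of the network. Module $v$ \emph{resolves its cause} if the following hold on fresh examples.
\begin{enumerate}
\item[(a)] The neurons can be partitioned into groups $S_c$, one for each value of $C_v$, such that $Q(c\,|X_v)=\sum_{k\in S_c}y_k$ has cross-entropy $\E[-\ln Q(C_v|X_v)]\le\eps$.
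\item[(b)] There is an event of probability at least $1-e^{-\beta}$ such that the outputs of any two examples in it satisfy $z\cdot z'\ge0.8$ if the examples share the value of $C_v$, and $z\cdot z'\le0.1$ otherwise.
\end{enumerate}
\end{defn}
Cross-entropy is conditional entropy plus expected Kullback--Leibler divergence. Thus (a) implies that $Q$ is within $\eps$ of the exact Bayesian posterior in that divergence. Property (b) makes labels cheap. Take $\lceil p^{-1}\ln(2/(p\eps))\rceil$ examples labelled by any function of $C_v$. With probability at least $1-\eps$, they cover all values of $C_v$ and all lie in the event of (b). The nearest-neighbour classifier on $z$ then has error at most $e^{-\beta}\le\eps$.

\subsection{Every stable equilibrium infers the whole hierarchy}
We first omit the thresholds, as \citet{journe} do. If all layers learn at once, the averaged form of Eq.~\ref{eq:rule} is the coupled system
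\begin{equation}\label{eq:ode}
\dot w_k=\E[y_k(x-u_kw_k)]\qquad\text{for every neuron of every module.}
\end{equation}
It preserves $\|w_k\|=1$, and we consider it on this product of spheres. Call an equilibrium \emph{stable} if its Jacobian has no eigenvalue with positive real part. This includes every Lyapunov-stable equilibrium.

\begin{thm}[\bfseries No spurious stable equilibria]\label{thm:stable}
Let $b=0$ and $K=\lceil2e^{2\beta}\rceil$. For every depth $L$ and every distribution as in Definition~\ref{def:data}, Eq.~\ref{eq:ode} has stable equilibria, and at each of them every module resolves its cause.
\end{thm}

\subsection{On-line learning from random weights}
In \emph{greedy training}, also used by \citet{journe}, a layer starts to learn once the layers below it are frozen. Weights start independent and uniform on the unit sphere, and Eq.~\ref{eq:rule} is applied to one example at a time, with no explicit normalization.

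\begin{thm}[\bfseries SoftHebb learns at any depth]\label{thm:plain}
Let $b=0$ and $K=\lceil2e^{2\beta}\rceil$. There are a constant $A$ and a finitely supported distribution $\lambda$ on the positive integers, depending only on $p,\Delta,\eps,s$, such that the following holds for every $L$ and every distribution as in Definition~\ref{def:data}. Train greedily with $1/\eta=\lceil A\ln N\rceil$, and freeze each module after $\tau/\eta$ updates, where $\tau\sim\lambda$ is drawn independently for each module. Then any given module, in particular the top one, resolves its cause with probability at least $1-\eps$. Training uses $O(L\log N)=O(\log^2N)$ unlabelled examples in total.
\end{thm}

\subsection{Homeostasis gives polynomial cost from arbitrary weights}
In Theorem~\ref{thm:plain} the width is exponential in $\beta$, and $A$ and $\lambda$ come from a compactness argument. Algorithm~\ref{alg} removes both defects through two local changes. First, one neuron fires, with probabilities $y_k$, and only that neuron learns, as in \citet{nessler}. The expected update before normalization is still Eq.~\ref{eq:rule}. Second, each threshold tracks the mean activity of its neuron. The bias of \citet{moraitis} tracks the same quantity and favours active neurons. Here active neurons are penalized, as in \citet{desieno} and \citet{habenschuss}.

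\begin{algorithm}[h]
\caption{Homeostatic SoftHebb, run concurrently by all modules. The module shown is in layer $\ell$.}\label{alg}
\begin{algorithmic}[1]
\STATE start from any unit weight vectors, and $b_k=1$ for all $k$
\STATE draw a freezing round uniformly from $\{(\ell-1)T+1,\dots,\ell T\}$, independently of all else
\FOR{rounds $j=1,2,\dots$}
\STATE for each of the next $B$ examples, set $b_k\leftarrow b_k+\alpha(Ky_k-b_k)$ for all $k$
\STATE if $j$ is the freezing round, stop learning
\STATE synaptic step: on the next example, draw one neuron $k$ with probability $y_k$, set $w_k\leftarrow w_k+\eta(x-u_kw_k)$, and rescale $w_k$ to unit length
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}[\bfseries Polynomial cost]\label{thm:homeo}
Let
\[
K=\beta^3,\quad \eta=\frac1{20\beta^2},\quad \alpha=\beta^{-21},\quad B=\beta^{22},\quad T=400\beta^8\lceil\ln(2N/\eps)\rceil.
\]
For every $L$, every distribution as in Definition~\ref{def:data} and all initial unit weights, any given module trained by Algorithm~\ref{alg} resolves its cause with probability at least $1-\eps$. Training uses $\mathrm{poly}(1/\eps,1/p,1/\Delta)\cdot L\log N$ unlabelled examples in total.
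\end{thm}
All neurons may start identical, and an upper layer may learn from meaningless input while the lower ones are still changing. The only coordination between layers is that plasticity ends from the bottom up.

\subsection{The roles of softness and fan-in}
Theorem~\ref{thm:stable} fails for hard WTA at every width. In a first-layer module, put $w_1=\E x/\|\E x\|$ and all other weights at $-w_1$. Inputs are nonnegative, so neuron 1 wins every input, here and in all nearby states. This equilibrium is stable and its output is constant.

Some lower bound on the fan-in is necessary for any learner. Suppose that each child copies its parent with probability $\Delta$ and is otherwise uniform. Eq.~\ref{eq:assume} holds for a uniform root, yet a chain of copies joins the root to a leaf with probability at most $(s\Delta)^L$. If $s<1/\Delta$, the root of a deep tree cannot be inferred at all.

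\section{Comparison with Backpropagation and Shallow Networks}
A \emph{correlational learner} with precision $\gamma$ accesses a label $Y\in\{\pm1\}$ as follows. It adaptively chooses functions $f$ with values in $[-1,1]$, and receives $\E[Yf(X)]$ rounded to the nearest multiple of $\gamma$. It then outputs a classifier.

\begin{thm}[\bfseries Separation]\label{thm:sep}
Let $q=1/p=3600$ and $\Delta=1/6$, and fix $\eps$ and $s$ satisfying Eq.~\ref{eq:params}. For each $L$ there is a finite family of distributions as in Definition~\ref{def:data}, on the same tree and indexed by $\theta$, with a balanced label $Y$ determined by the root cause, such that:
\begin{enumerate}
\item[(a)] For every $\theta$, the network of Theorem~\ref{thm:plain} or~\ref{thm:homeo} with a nearest-neighbour readout has error at most $\eps$, with probability at least $1-2\eps$. It uses $O(\log^2N)$ unlabelled and $O(1)$ labelled examples.
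\item[(b)] For uniform $\theta$, any correlational learner with $m$ queries and precision $\gamma$ receives only zeros and has error at least $1/2-\gamma$, except with probability at most
\[
4(m+1)\,\gamma^{-2}\,4^{-N^{1/\log_2s}}.
\]
\item[(c)] Unless $\mathsf{TC}^0=\mathsf{NC}^1$ (non-uniformly), for no choice of $\theta=\theta(L)$ is there a sequence of threshold networks of constant depth and size $\mathrm{poly}(N)$ with error at most $1/2-1/\mathrm{poly}(N)$.
\end{enumerate}
\end{thm}

\paragraph*{What (b) says about backpropagation.}
Let $f_w(X)\in[-1,1]$ be any network with partial derivatives bounded by $D$. Its architecture and initialization may depend on the tree, but not on $\theta$. The expected error of the associated randomized classifier is $\E[1-Yf_w(X)]/2$. Gradient descent on this loss, with gradients rounded to multiples of $\gamma D$, is a correlational learner, and $m$ is the number of steps times the number of parameters. It therefore fails unless $m$ or $1/\gamma$ is $\exp(N^{\Omega(1)})$. For the cross-entropy and square losses, the same holds when the initial output is zero, as with a zero-initialized last layer. The first gradient is then correlational and rounds to zero, so the network never moves. In contrast, the proof of Theorem~\ref{thm:plain} also covers averaged SoftHebb updates rounded to a \emph{constant} precision.

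A restriction of this kind is unavoidable, because gradient descent on a specially designed model can emulate any statistical-query algorithm \citep{abbe}, including averaged SoftHebb.

\section{Methods}
We write $\|\cdot\|$ for the Euclidean and operator norms, and set
\[
\rho=10^{-5}\eps p^4\Delta^2,\qquad \delta=\eps\Delta/8.
\]
For large $c_0$, Eq.~\ref{eq:params} gives $\beta\rho^2\delta\ge1008$ and $\beta\delta^2\ge2$. In all the theorems, $q\le K\le3e^{2\beta}$ and $b_k\in[0,\beta^3]$.

\subsection{From one layer to the next}
Let $\Pi_k$ be the orthogonal projection onto $w_k^\perp$. The \emph{residual} of a module is
\begin{equation}\label{eq:R}
R=\sum_k\|\Sigma_k\|,\qquad \Sigma_k=\E\big[y_k\,\Pi_kx\,(\Pi_kx)^\top\big].
\end{equation}
It lies in $[0,1]$. Call a module \emph{settled} if $0<\|w_k\|\le2$ for all $k$ and $R\le\rho$. For a node $i$, let $\phi_i(a)=\E[z_i\,|\,C_i=a]$. Call $i$ \emph{faithful} if $\|\sum_at_a\phi_i(a)\|^2\ge\frac12\sum_at_a^2$ for all real coefficients $t_a$. Leaves are faithful.

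For a module $v$, let $\mu_c=\E[x\,|\,C_v=c]$, and let $y^c$ be the softmax in Eq.~\ref{eq:net} evaluated at $\mu_c$. An example with $C_v=c$ is \emph{typical} if $|w_k\cdot(x-\mu_c)|\le1/(10\beta)$ for all $k$.

\begin{lem}\label{lem:conc}
For any fixed parameters of the lower layers and any $\|w\|\le2$,
\[
\Pr\big(|w\cdot(x-\mu_c)|>1/(10\beta)\;\big|\;C_v=c\big)\le2e^{-4\beta}.
\]
If all $\|w_k\|\le2$, then given $C_v=c$ an example is typical with probability at least $1-e^{-\beta}$, and a typical example has $0.8\,y_k^c\le y_k\le1.25\,y_k^c$ for all $k$.
\end{lem}
\begin{proof}
Given $C_v$, the $z_i$ are independent unit vectors. Hence $w\cdot x$ is a sum of independent terms whose squared ranges add up to at most $4\|w\|^2/s\le16/s$. Hoeffding's inequality gives the bound $2e^{-s/(800\beta^2)}\le2e^{-4\beta}$. A union bound over the neurons gives $2Ke^{-4\beta}\le e^{-\beta}$. On a typical example every logit is within $0.1$ of its value at $\mu_c$, so $y_k/y_k^c\in[e^{-0.2},e^{0.2}]$.
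\end{proof}

\begin{lem}\label{lem:step}
A settled module with at most $\Delta s/2$ unfaithful children is faithful and resolves its cause.
\end{lem}
\begin{proof}
\emph{1. Distinct causes have non-collinear means.} Fix $c\ne c'$ and reals $t,t'$. Let $d_i$ be the total variation distance between $M_i(c,\cdot)$ and $M_i(c',\cdot)$, and choose a set $J$ with $M_i(c,J)-M_i(c',J)=d_i$. Put $r_i=tM_i(c,\cdot)+t'M_i(c',\cdot)$. The vectors $\mathbf 1_J-M_i(c',J)\mathbf 1$ and $\mathbf 1_J-M_i(c,J)\mathbf 1$ have norm at most $\sqrt q$, and their inner products with $r_i$ are $td_i$ and $-t'd_i$. Thus $\|r_i\|^2\ge p\,d_i^2(t^2+t'^2)/2$.

The $i$-th block of $t\mu_c+t'\mu_{c'}$ is $s^{-1/2}\sum_ar_i(a)\phi_i(a)$. Summing over faithful children only, Eq.~\ref{eq:assume} gives $s^{-1}\sum d_i\ge\Delta/2$, and so $s^{-1}\sum d_i^2\ge\Delta^2/4$. Therefore
\begin{equation}\label{eq:sigma}
\|t\mu_c+t'\mu_{c'}\|^2\ge\sigma^2(t^2+t'^2),\qquad\sigma^2=p\Delta^2/16.
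\end{equation}

\emph{2. Distinct causes share little activity.} Fix $k$. The plane spanned by $\mu_c$ and $\mu_{c'}$ contains a unit vector $\nu\perp w_k$. By Eq.~\ref{eq:sigma}, both singular values of the matrix $[\mu_c\ \mu_{c'}]$ are at least $\sigma$, so $(\nu\cdot\mu_c)^2+(\nu\cdot\mu_{c'})^2\ge\sigma^2$. Say $|\nu\cdot\mu_c|\ge\sigma/\sqrt2$. Given $C_v=c$, Lemma~\ref{lem:conc} shows that with probability at least $1/2$ the example is typical and $|\nu\cdot x|\ge\sigma/2$. Hence
\[
\|\Sigma_k\|\ge\E[y_k(\nu\cdot x)^2]\ge p\cdot\tfrac12\cdot0.8\,y_k^c\cdot\tfrac{\sigma^2}4\ge\tfrac{p\sigma^2}{10}\min(y_k^c,y_k^{c'}).
\]
Summing over $k$, and then applying Cauchy--Schwarz to $\sqrt{\min\cdot\max}$, we obtain
\begin{equation}\label{eq:overlap}
\sum_k\min(y_k^c,y_k^{c'})\le\omega:=\frac{10\rho}{p\sigma^2}=0.0016\,\eps p^2,\qquad
\sum_k\sqrt{y_k^cy_k^{c'}}\le\sqrt{2\omega}\le0.06\,p.
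\end{equation}

\emph{3. The output is faithful.} By Lemma~\ref{lem:conc} and Eq.~\ref{eq:overlap}, two typical examples have $z\cdot z'\ge0.8$ if their causes agree, and $z\cdot z'\le0.075p$ otherwise. This proves Definition~\ref{def:resolve}(b). Now $\phi_v(c)\cdot\phi_v(c')$ is the mean of $z\cdot z'\in[0,1]$ over independent examples with causes $c$ and $c'$. The Gram matrix of the $\phi_v(c)$ thus has diagonal entries at least $0.8(1-e^{-\beta})^2\ge0.7$, and off-diagonal entries between $0$ and $0.075p+2e^{-\beta}\le0.1p$. It has at most $1/p$ rows, so its eigenvalues are at least $0.6$ by Gershgorin's theorem.

\emph{4. The cross-entropy is small.} Assign neuron $k$ to a group $S_c$ for which $y_k^c$ is largest. By Eq.~\ref{eq:overlap}, $\sum_{k\notin S_c}y_k^c\le\omega/p<1$, so no group is empty. A typical example has $1-Q(C_v|X_v)\le1.25\omega/p\le\eps/4$, and so $-\ln Q(C_v|X_v)\le\eps/2$. Every example has $-\ln Q(C_v|X_v)\le\ln K+\beta(4+\beta^3)\le2\beta^4$. Atypical examples therefore contribute at most $2\beta^4e^{-\beta}\le\eps/2$.
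\end{proof}

Failures of individual modules do not accumulate with depth. The argument follows the idea of error restoration by majority \citep{neumann}.

\begin{lem}\label{lem:fault}
Suppose that each module $v$ is settled after training, outside events $F_v$ and $G_v$. Suppose that $\Pr(G_v)\le\eps/(2N)$ and that, in some ordering of the modules, each $F_v$ has probability at most $\delta$ given the indicators of the earlier $F$'s. Then any given module resolves its cause with probability at least $1-\eps$.
\end{lem}
\begin{proof}
Call a module \emph{damaged} if $F_v$ occurs or more than $\Delta s/2$ of its children are damaged. Leaves are never damaged. Damage is an increasing function of the indicators of the $F_v$, and these are stochastically dominated by independent Bernoulli($\delta$) variables. To bound its probability we may therefore take them to be such variables. If each child is damaged with probability at most $2\delta\le\Delta/4$, then by Hoeffding's inequality the parent is damaged with probability at most $\delta+e^{-s\Delta^2/8}\le2\delta$. By induction this bound holds for all modules.

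There are fewer than $N$ modules, so no $G_v$ occurs with probability at least $1-\eps/2$. In that case, induction with Lemma~\ref{lem:step} shows that every undamaged module is faithful and resolves its cause. Finally, $2\delta\le\eps/2$.
\end{proof}

\subsection{Proofs for the unmodified rule}
Here $b=0$ and $K=\lceil2e^{2\beta}\rceil$. Let $\mathcal P$ be the set of all probability measures on the unit sphere of $\mathbb R^{sK}$. It is compact in the weak topology. For one module with input law $P\in\mathcal P$ and unit weights $W=(w_1,\dots,w_K)$, Eq.~\ref{eq:ode} is the Riemannian gradient ascent flow of
\[
\cL_P(W)=\beta^{-1}\,\E_P\ln\sum_ke^{\beta w_k\cdot x}.
\]
Write $R_P(W)$ for the residual. It is jointly continuous in $P$ and in nonzero weights.

\begin{lem}\label{lem:hess}
At a critical point of $\cL_P$ with negative semidefinite Hessian, $R_P\le2/\beta$.
\end{lem}
\begin{proof}
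For a unit vector $\nu\perp w_k$, move $w_k$ along $w_k\cos t+\nu\sin t$. The second derivative of $\cL_P$ at $t=0$ is
\[
\beta\,\E[y_k(1-y_k)(\nu\cdot x)^2]-\E[y_ku_k]\le0.
\]
Since all $|u_l|\le1$, we have $y_k\le e^{2\beta}/K\le1/2$. Hence $\|\Sigma_k\|\le(2/\beta)\E y_k$. Sum over $k$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:stable}}]
The dynamics of a module depend only on its own weights and those of its descendants. The Jacobian at an equilibrium is therefore block triangular. Its diagonal blocks are the Hessians of the functions $\cL_P$, where $P$ is the input law of the module concerned. Maximizing these functions layer by layer produces a stable equilibrium. At any stable equilibrium all the blocks are negative semidefinite, so Lemma~\ref{lem:hess} and $2/\beta\le\rho$ show that every module is settled. Apply Lemma~\ref{lem:step} from the leaves upwards.
\end{proof}

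\begin{proof}[\textbf{Proof of Theorem~\ref{thm:plain}}]
We use two published facts. Every trajectory of a real-analytic gradient flow on a compact analytic manifold converges to a critical point \citep{loj}. For a smooth diffeomorphism of a manifold, the points whose orbits converge to a fixed point with a Jacobian eigenvalue of modulus above one form a null set \citep{lee}.

\emph{1. Convergence for each input law.} The function $\cL_P$ is real-analytic, because its integrand extends holomorphically to $\|\mathrm{Im}\,w_k\|<1/\beta$, with local bounds uniform in $x$. Let $W(t)$ be the flow from uniform random weights. By the first fact it converges. By the second, applied to the time-one map, the Hessian at its limit is almost surely negative semidefinite. Lemma~\ref{lem:hess} and bounded convergence give
\[
f_t(P):=\E\big(R_P(W(t))-2/\beta\big)_+\longrightarrow0\qquad\text{for every }P\in\mathcal P.
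\]

\emph{2. One schedule for all input laws.} The flow at time $t$ depends continuously on $P$. Thus $f_1,f_2,\dots$ are continuous functions from $\mathcal P$ to $[0,1]$. By the Riesz representation theorem and bounded convergence, they tend weakly to zero in $C(\mathcal P)$. Mazur's lemma gives a finite convex combination with $\sum_t\lambda_tf_t\le1/\beta$ on all of $\mathcal P$. For $\tau\sim\lambda$ we obtain $\E R_P(W(\tau))\le3/\beta$, and so
\begin{equation}\label{eq:F}
\Pr\big(R_P(W(\tau))>\rho/2\big)\le\frac6{\beta\rho}\le\delta\qquad\text{for every }P\in\mathcal P.
\end{equation}

\emph{3. On-line updates follow the flow.} By compactness there is $r\in(0,1/2)$ such that moving unit weights $W$ by at most $r$ changes $R_P(W)$ by at most $\rho/2$, for every $P$. On the set $\max_k\|w_k\|\le2$, the update direction in Eq.~\ref{eq:rule} is bounded and Lipschitz, uniformly in $x$. Let $W_j$ be the on-line iterates, and let $\bar\tau$ be the largest point in the support of $\lambda$. For $j\le\bar\tau/\eta$, up to the first step at which $\|W_j-W(j\eta)\|>r$, the discrete Gronwall inequality gives
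\[
\|W_j-W(j\eta)\|\le c_1\big(\eta+\max_{i\le j}\|Z_i\|\big).
\]
Here $Z$ is the martingale of accumulated sampling errors, stopped at that step. It has at most $\bar\tau/\eta$ increments, each of size $O(\eta)$. For small $\eta$, the maximal Azuma inequality in each coordinate shows that the distance ever exceeds $r$ with probability at most $c_2e^{-c_3/\eta}$. The constants $c_1,c_2,c_3$ depend only on $p,\Delta,\eps,s$. For large $A$, this probability is at most $\eps/(2N)$.

\emph{4. The stack.} Condition on all training below a given layer. Each module of that layer then receives independent inputs from a fixed law $P$. Let $G_v$ be the failure event of step 3, and $F_v$ the event in Eq.~\ref{eq:F}. Given $P$, the event $F_v$ depends only on the module's own initial weights and duration. The $F_v$ of one layer are therefore conditionally independent, even though the modules share examples. Outside $F_v\cup G_v$ the module is settled, and Lemma~\ref{lem:fault} applies. Each layer uses at most $\bar\tau/\eta=O(\log N)$ examples.
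\end{proof}
If the averaged update is used and is rounded to a sufficiently small constant precision, step 3 holds deterministically and the rest of the proof is unchanged.

\subsection{Proofs for the homeostatic rule}
The noise due to random firing has second moment $\Sigma_k$, and the same matrix gives the positive curvature in Lemma~\ref{lem:hess}. Noise therefore raises a bounded potential for as long as the residual is large. The calculation is related to fluctuation--dissipation relations for stochastic gradients \citep{yaida}, and to escape from saddles by gradient noise \citep{daneshmand}. Let $\mathcal B=\{b\ge0:\sum_kb_k=K\}$, a set that the threshold update preserves.

\begin{lem}\label{lem:drift}
Let a module run the rounds of Algorithm~\ref{alg} without freezing, above frozen layers, from any unit weights and any $b\in\mathcal B$. Let $R_j$ be its residual just before the $j$-th synaptic step, and let $T_0=K/\eta^2=400\beta^7$. Then
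\[
\frac1{T_0}\sum_{j=1}^{T_0}\E R_j^2\le\frac{504}\beta.
\]
\end{lem}
\begin{proof}
\emph{1. The potential.} Define
\[
\cL(W,b)=\beta^{-1}\,\E\ln\sum_ke^{\beta(u_k-b_k)}+\frac{\|b\|^2}{2K},\qquad\Phi(W)=\min_{b\in\mathbb R^K}\cL(W,b).
\]
Then $|\Phi(W)-\Phi(W')|\le\max_k\|w_k-w_k'\|\le2$. The function $\cL$ is $(1/K)$-strongly convex in $b$, with gradient $b/K-\E y$. Its minimizer $b^*$ satisfies $b_k^*=Km_k$, where $m_k=\E y_k$ at $(W,b^*)$. In particular $b^*\in\mathcal B$. In steps 1--3, $y$, $\Sigma_k$ and the residual $R_*$ are evaluated at $(W,b^*)$.

Some neuron $l$ has $b_l^*\le1$. If $b_k^*>3$, then $y_k<y_l$ on every input, which gives the contradiction $b_k^*<b_l^*$. So $m_k\le3/K$. Lemma~\ref{lem:conc} gives $m_k\ge0.4p\,y_k^c$, so typical examples have $y_k\le10/(pK)$ for all $k$. In summary,
\begin{equation}\label{eq:balance}
m_k\le\frac3K,\qquad \E\|y\|^2\le\frac{10}{pK}+e^{-\beta}\le\frac1{\beta^2}.
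\end{equation}

Consider a synaptic step with input $x$ in which neuron $k$ fires. Put $\xi=\Pi_kx$. Let $W^+$ be the new weights and $d=w_k^+-w_k$. Since $\|w_k+\eta\xi\|^2=1+\eta^2\|\xi\|^2$, we have $\|d\|\le\eta$ and $\|d-\eta\xi\|\le\eta^2/2$. Let $m^+$ be the vector of mean activities at $(W^+,b^*)$, so that $\nabla_b\cL(W^+,b^*)=m-m^+$. Strong convexity gives
\begin{equation}\label{eq:split}
\Phi(W^+)-\Phi(W)\ge\underbrace{\cL(W^+,b^*)-\cL(W,b^*)}_{\text{gain}}-\underbrace{\tfrac K2\|m^+-m\|^2}_{\text{penalty}}.
\end{equation}

\emph{2. The gain.} Let $\E'$ denote the mean over an independent input $x'$, with activities $y'$. Put $t=\beta\,d\cdot x'$, so that $|t|\le\beta\eta\le1/10$. The gain equals $\beta^{-1}\E'\ln(1+y_k'(e^t-1))$. On $|t|\le1/10$, the second derivative of this logarithm in $t$ is at least $y_k'(1-y_k')e^{-|t|}\ge y_k'(1-y_k')/2$. Hence
\[
\text{gain}\ge\E'[y_k'\,d\cdot x']+\tfrac\beta4\,\E'[y_k'(1-y_k')(d\cdot x')^2].
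\]
Let $g_k=\E[y_k\Pi_kx]$. Using $\xi\cdot x'=\xi\cdot\Pi_kx'$ and $\frac12\eta^2(\xi\cdot x')^2-\frac14\eta^4\le(d\cdot x')^2\le\eta^2$, we get
\[
\text{gain}\ge\eta\,\xi\cdot g_k+\tfrac{\beta\eta^2}8\,\xi^\top\Sigma_k\xi-\eta^2m_k-\tfrac{\beta\eta^2}4\,\E y_k^2.
\]
Now average over $x$ and over $k$ drawn with probability $y_k(x)$. The first two terms become $\eta\sum_k\|g_k\|^2$ and $\frac18\beta\eta^2\sum_k\mathrm{tr}\,\Sigma_k^2$. By Cauchy--Schwarz, $\sum_k\mathrm{tr}\,\Sigma_k^2\ge R_*^2/K$. By Eq.~\ref{eq:balance}, the last two terms cost at most $3\eta^2/K$ and $\eta^2/K$. Thus
\begin{equation}\label{eq:gain}
\E[\text{gain}]\ge\eta\sum_k\|g_k\|^2+\frac{\eta^2}K\Big(\frac{\beta R_*^2}8-4\Big).
\end{equation}

\emph{3. The penalty.} Let $\mathbf 1_k$ be the $k$-th coordinate vector. The step changes $y'$ by exactly $\kappa(\mathbf 1_k-y')$, where
\[
\kappa=\frac{y_k'(e^t-1)}{1+y_k'(e^t-1)},\qquad|\kappa|\le2y_k'|t|,\qquad|\kappa-y_k't|\le2y_k't^2.
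\]
Consequently
\[
\|m^+-m\|\le|\E'\kappa|+\E'\big[|\kappa|\,\|y'\|\big]\le\beta\eta\|g_k\|+3\beta^2\eta^2m_k+2\beta\eta\sqrt{m_k\,\E[y_k\|y\|^2]}.
\]
The square of this sum is at most three times the sum of the squares. Neuron $k$ fires with probability $m_k\le3/K$, so Eq.~\ref{eq:balance} and $\eta=1/(20\beta^2)$ give
\begin{equation}\label{eq:pen}
\E[\text{penalty}]\le\frac92\Big(\beta^2\eta^2\sum_k\|g_k\|^2+\frac{27\beta^4\eta^4}K+\frac{12\eta^2}K\Big)\le\eta\sum_k\|g_k\|^2+\frac{55\eta^2}K.
\end{equation}
By Eqs.~\ref{eq:split}--\ref{eq:pen}, a step taken at thresholds $b^*$ raises $\Phi$ in expectation by at least $\frac{\eta^2}K(\beta R_*^2/8-59)$.

\emph{4. The actual thresholds.} The weights are fixed during the $B$ threshold updates of a round. An update has mean $-\alpha K\nabla_b\cL$ and squared norm at most $2\alpha^2K^2$. By strong convexity, the updated thresholds satisfy
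\[
\E\|b^+-b^*\|^2\le(1-2\alpha)\|b-b^*\|^2+2\alpha^2K^2.
\]
After $B$ updates, $\E\|b-b^*\|^2\le2K^2e^{-2\alpha B}+\alpha K^2\le\beta^{-14}$. On every input, the activities at $b$ and at $b^*$ differ in $\ell_1$ norm by at most $2\beta\|b-b^*\|$, which has mean at most $2\beta^{-6}$.

The increment of $\Phi$ is a function of $(W,x,k)$ alone, of size at most $\eta$. Drawing $k$ at the actual thresholds thus changes its mean by at most $2\eta\beta^{-6}\le\eta^2/K$. Likewise $\E|R^2-R_*^2|\le2\,\E|R-R_*|\le4\beta^{-6}$. Hence round $j$ raises $\Phi$ in expectation by at least
\[
\frac{\eta^2}K\Big(\frac\beta8\,\E R_j^2-61\Big).
\]
The sum over $T_0=K/\eta^2$ rounds is at most $2$. The average of $\E R_j^2$ is therefore at most $8\cdot63/\beta$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:homeo}}]
After round $(\ell-1)T$, all layers below $\ell$ are frozen. Condition on the history up to that time, and imagine that the modules of layer $\ell$ run for $T$ more rounds without freezing. Call a round bad for a module if its residual just before the synaptic step exceeds $\rho$. Split the $T$ rounds into $n=\beta\lceil\ln(2N/\eps)\rceil$ blocks of length $T_0$.

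Lemma~\ref{lem:drift} allows any starting state. Given the past, the expected fraction of bad rounds in a block is thus at most $504/(\beta\rho^2)\le\delta/2$. Let $G_v$ be the event that more than $\delta T$ rounds are bad for module $v$. The Azuma--Hoeffding inequality gives $\Pr(G_v)\le e^{-n\delta^2/2}\le\eps/(2N)$.

Let $F_v$ be the event that $G_v$ does not occur and the freezing round of $v$ is bad. The freezing rounds of layer $\ell$ are uniform, and independent of each other, of the history and of the imagined trajectories. Given the history and these trajectories, the $F_v$ are independent and each has probability at most $\delta$. Outside $F_v\cup G_v$ the frozen module is settled, and Lemma~\ref{lem:fault} applies. The number of examples is at most $LT(B+1)$.
\end{proof}

\subsection{Proof of the separation}
The example adapts the group-valued tree of \citet{moitra}, and the argument for (c) is theirs in substance. That small sets of leaves can be independent of a recoverable root was shown by \citet{mossel01} and used for lower bounds by \citet{koehler}. The Fourier argument for (b) follows \citet{blum}. What is new is that a Hebbian network learns such a task.

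\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sep}}]
\emph{The family.} A cause is a pair $(a,a')$ of elements of the alternating group $A_5$, so $q=3600$. Call $aa'$ the \emph{product} of the node. The root is uniform. A child of $(a,a')$ takes $g=a$ with probability $2/3$ and $g=a'$ otherwise, and its cause is $(h,h^{-1}g)$ with $h$ uniform. Identify the $q$ pairs with $\mathbb Z_q$. Replace each leaf independently, with probability $1/2$, by a uniform value, and call the result $X^\circ$. The observation is $X=X^\circ+\theta$, with $\theta\in\mathbb Z_q^N$. The label is $Y=1$ if the root's product lies in a fixed half of $A_5$, and $Y=-1$ otherwise.

\emph{(a)} All causes are uniform, so $p=1/q$. Distinct pairs give distinct laws for $g$, with masses that are multiples of $1/3$. These laws are therefore at total variation distance at least $1/3$. The noise at the leaves halves this distance, and the shift preserves it. So Eq.~\ref{eq:assume} holds with $\Delta=1/6$. Apply Theorem~\ref{thm:plain} or~\ref{thm:homeo} and the readout described after Definition~\ref{def:resolve}.

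\emph{(b)} We claim that, before noise, any set of fewer than $2^\ell$ leaves below a node of height $\ell$ is independent of that node's product. For $\ell=0$ the set is empty. For $\ell>0$, at most one child has $2^{\ell-1}$ or more of these leaves below it. A child's subtree depends on the parent only through the child's product. By induction, the chosen leaves below each of the other children have a fixed law, whatever $(a,a')$ is. The product of the exceptional child is $a$ or $a'$, and each of these is uniform given $aa'$. Since the subtrees are independent given $(a,a')$, the claim follows.

Let $\chi$ be a character of $\mathbb Z_q^N$ that involves $j$ coordinates. If $j<2^L$, the claim and $\E Y=0$ give $\E[Y\chi(X^\circ)]=0$. Otherwise the noise gives $|\E[Y\chi(X^\circ)]|\le2^{-j}\le2^{-2^L}$. For any fixed $f$ with $|f|\le1$, Parseval's identity yields
\[
\E_\theta\big(\E[Yf(X^\circ+\theta)]\big)^2=\sum_\chi|\hat f(\chi)|^2\,\big|\E[Y\chi(X^\circ)]\big|^2\le4^{-2^L}.
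\]
Fix the learner's random choices and answer all its queries with zero. This defines at most $m$ queries and one classifier, none of which depends on $\theta$. By Markov's inequality, all their correlations with $Y$ are below $\gamma/2$ in absolute value, except with probability $4(m+1)\gamma^{-2}4^{-2^L}$. In that case the true run coincides with this one, and the error exceeds $1/2-\gamma$. Finally, $2^L=N^{1/\log_2s}$.

\emph{(c)} Suppose that such networks $f$ exist, with outputs $\pm1$. Then there are $g_+\neq g_-$ in $A_5$ for which the means of $f(X)$, given root product $g_+$ and $g_-$, differ by at least $1/\mathrm{poly}(N)$.

By \citet{barrington}, every language in $\mathsf{NC}^1$ has words over $A_5$ of polynomial length, each letter determined by one input bit, whose product is a fixed $\pi\ne1$ on members and $1$ on non-members. Since $A_5$ is simple, $g_+g_-^{-1}$ is a product of boundedly many conjugates of $\pi$. By concatenating conjugates of the word, appending $g_-$ and padding, we obtain a word $g_1\cdots g_{2^L}$ of polynomial length with product $g_+$ on members and $g_-$ on non-members.

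We now sample the tree with this root product, without computing the product. Write $g_I$ for the product over an interval $I$. Each node receives a triple $(h_0,I,h_1)$, and its product is $h_0g_Ih_1$. The root receives $(1,[1,2^L],1)$. An internal node splits $I$ into halves $I_1,I_2$ and draws a uniform $h$. Its cause is $(h_0g_{I_1}h,\;h^{-1}g_{I_2}h_1)$, a uniform factorization of its product. Each child receives $(h_0,I_1,h)$ with probability $2/3$ and $(h^{-1},I_2,h_1)$ otherwise. A leaf draws a uniform factorization of its product, and noise and shift are applied. This produces $X$ with the correct conditional law. For fixed random choices, each leaf depends on a single input bit.

Apply $f$ to polynomially many independent samples and threshold the sum. By Hoeffding's inequality and a union bound over inputs, some fixed value of the random choices gives the correct answer on every input of the given length. As $s$ is fixed, $N$ is polynomial in $2^L$. The resulting threshold circuit has constant depth and polynomial size, so $\mathsf{NC}^1\subseteq\mathsf{TC}^0$.
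\end{proof}

\section{Discussion}
We have shown that a stack of soft WTA modules, each following a Hebbian rule on its own input, can learn to infer a hierarchy of hidden causes of any depth. The cross-entropy guarantee that \citet{moraitis} sought for one layer holds in every layer, with a gain and a module width that do not grow with depth. No credit assignment is needed, because each module restores the quality of the code and tolerates failures among its children. Theorem~\ref{thm:sep} shows that ignoring the label can even be an advantage: the structure of each level is visible in the level below, while its correlation with the label is hidden.

The results have clear limits. The wiring must match the tree, and the fan-in must be large enough for causes to be almost unambiguous. We have not optimized the constants or exponents, and they are far from practical. In Theorem~\ref{thm:plain} the training schedule is not explicit. The two learning theorems freeze layers in order. For layers that remain plastic indefinitely, we characterize the stable equilibria but do not prove convergence. The lower bound for backpropagation concerns rounded population gradients with the losses and initializations specified in Section~3. We do not model the pooling, overlapping receptive fields or anti-Hebbian terms of \citet{journe}, and we prove nothing about adversarial robustness. The main remaining questions are whether local plasticity can also discover the wiring, and whether it can reach the exact posterior when causes remain ambiguous.

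\begin{thebibliography}{99}
\bibitem[Abbe et~al.(2021)]{abbe} Abbe, E., Kamath, P., Malach, E., Sandon, C., and Srebro, N. On the power of differentiable learning versus PAC and SQ learning. \emph{NeurIPS}, 2021.
\bibitem[Arora et~al.(2014)]{arora} Arora, S., Bhaskara, A., Ge, R., and Ma, T. Provable bounds for learning some deep representations. \emph{ICML}, 2014.
\bibitem[Barrington(1989)]{barrington} Barrington, D.~A. Bounded-width polynomial-size branching programs recognize exactly those languages in $NC^1$. \emph{Journal of Computer and System Sciences}, 38:150--164, 1989.
\bibitem[Blum et~al.(1994)]{blum} Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., and Rudich, S. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. \emph{STOC}, 1994.
\bibitem[Cagnetta et~al.(2024)]{cagnetta} Cagnetta, F., Petrini, L., Tomasini, U.~M., Favero, A., and Wyart, M. How deep neural networks learn compositional data: The random hierarchy model. \emph{Physical Review X}, 14:031001, 2024.
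\bibitem[Daneshmand et~al.(2018)]{daneshmand} Daneshmand, H., Kohler, J., Lucchi, A., and Hofmann, T. Escaping saddles with stochastic gradients. \emph{ICML}, 2018.
\bibitem[Daniely(2026)]{daniely} Daniely, A. Deep networks learn deep hierarchical models. arXiv:2601.00455, 2026.
\bibitem[DeSieno(1988)]{desieno} DeSieno, D. Adding a conscience to competitive learning. \emph{IEEE International Conference on Neural Networks}, 1988.
\bibitem[Habenschuss et~al.(2012)]{habenschuss} Habenschuss, S., Bill, J., and Nessler, B. Homeostatic plasticity in Bayesian spiking networks as expectation maximization with posterior constraints. \emph{NeurIPS}, 2012.
\bibitem[Jin et~al.(2016)]{jin} Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M.~J., and Jordan, M.~I. Local maxima in the likelihood of Gaussian mixture models: Structural results and algorithmic consequences. \emph{NeurIPS}, 2016.
\bibitem[Journ\'e et~al.(2023)]{journe} Journ\'e, A., Garcia Rodriguez, H., Guo, Q., and Moraitis, T. Hebbian deep learning without feedback. \emph{ICLR}, 2023. arXiv:2209.11883.
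\bibitem[Koehler \& Mossel(2022)]{koehler} Koehler, F. and Mossel, E. Reconstruction on trees and low-degree polynomials. \emph{NeurIPS}, 2022.
\bibitem[Korchinski et~al.(2026)]{korchinski} Korchinski, D.~J., Favero, A., and Wyart, M. Learn from your own latents and not from tokens: A sample-complexity theory. arXiv:2605.27734, 2026.
\bibitem[Lee et~al.(2019)]{lee} Lee, J.~D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M.~I., and Recht, B. First-order methods almost always avoid strict saddle points. \emph{Mathematical Programming}, 176:311--337, 2019.
\bibitem[{\L}ojasiewicz(1984)]{loj} {\L}ojasiewicz, S. Sur les trajectoires du gradient d'une fonction analytique. \emph{Seminari di Geometria 1982--1983}, Universit\`a di Bologna, 115--117, 1984.
\bibitem[Malach \& Shalev-Shwartz(2018)]{malach} Malach, E. and Shalev-Shwartz, S. A provably correct algorithm for deep learning that actually works. arXiv:1803.09522, 2018.
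\bibitem[Moitra et~al.(2020)]{moitra} Moitra, A., Mossel, E., and Sandon, C. Parallels between phase transitions and circuit complexity? \emph{COLT}, 2020.
\bibitem[Moraitis et~al.(2021)]{moraitis} Moraitis, T., Toichkin, D., Journ\'e, A., Chua, Y., and Guo, Q. SoftHebb: Bayesian inference in unsupervised Hebbian soft winner-take-all networks. arXiv:2107.05747, 2021.
\bibitem[Mossel(2001)]{mossel01} Mossel, E. Reconstruction on trees: Beating the second eigenvalue. \emph{Annals of Applied Probability}, 11:285--300, 2001.
\bibitem[Mossel(2016)]{mossel16} Mossel, E. Deep learning and hierarchical generative models. arXiv:1612.09057, 2016.
\bibitem[Mossel \& Roch(2006)]{mosselroch} Mossel, E. and Roch, S. Learning nonsingular phylogenies and hidden Markov models. \emph{Annals of Applied Probability}, 16:583--614, 2006.
\bibitem[Nessler et~al.(2013)]{nessler} Nessler, B., Pfeiffer, M., Buesing, L., and Maass, W. Bayesian computation emerges in generic cortical microcircuits through spike-timing-dependent plasticity. \emph{PLoS Computational Biology}, 9:e1003037, 2013.
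\bibitem[Oja(1982)]{oja} Oja, E. Simplified neuron model as a principal component analyzer. \emph{Journal of Mathematical Biology}, 15:267--273, 1982.
\bibitem[Ren et~al.(2026)]{ren} Ren, Y., Dandi, Y., Krzakala, F., and Lee, J.~D. Provable learning of random hierarchy models and hierarchical shallow-to-deep chaining. arXiv:2601.19756, 2026.
\bibitem[Rose et~al.(1990)]{rose} Rose, K., Gurewitz, E., and Fox, G.~C. Statistical mechanics and phase transitions in clustering. \emph{Physical Review Letters}, 65:945--948, 1990.
\bibitem[von Neumann(1956)]{neumann} von Neumann, J. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In \emph{Automata Studies}. Princeton University Press, 1956.
\bibitem[Yaida(2019)]{yaida} Yaida, S. Fluctuation-dissipation relations for stochastic gradient descent. \emph{ICLR}, 2019.
\bibitem[Zhou et~al.(2025)]{zhou} Zhou, M., Xu, W., Fazel, M., and Du, S.~S. Global convergence of gradient EM for over-parameterized Gaussian mixtures. arXiv:2506.06584, 2025.
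\end{thebibliography}
\end{document}
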